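\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{problem}{Problem}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\title{How Many Poisson Common Noises Does a Relative Performance Portfolio Game Need?}
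\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the mean field game of exponential investors who compare their wealth with the population average and whose assets all crash at the same Poisson rate. Li, Liang and Yu let the crashes be idiosyncratic in one population and simultaneous in another. We fix the law of each asset and allow any time-homogeneous common-shock dependence between crashes. We ask how many Poisson common noises, each hitting investors with type-dependent probabilities, are needed to reproduce the constant equilibrium portfolios. We assume bounded nondegenerate coefficients, positive premia, nonnegative Brownian loadings, weak interaction, and a continuum of investors for each parameter value. If the product of risk aversion and competition weight is the same for all investors, one noise always suffices. In every other case no finite number does: some equilibria determine the whole crash dependence, and the worst-case error with $n$ noises has exact order $n^{-2}$. In both cases, every equilibrium arises in a two-population market whose membership is redrawn at each common crash. The upper bounds extend to $N$ players with an additional error $O(1/N)$, uniformly in the dependence.
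\end{abstract}

\section{Introduction}
Mean field games (MFG), which go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HCM}, describe a large population by one representative agent and an aggregate. Idiosyncratic noise disappears from the aggregate and common noise does not. A modeller must therefore decide how many common noises to include, and a frequent choice is one of each kind.

For portfolio choice under relative performance, Espinosa and Touzi \cite{ET} treated finitely many exponential investors with trading constraints. Lacker and Zariphopoulou \cite{LZ} found explicit constant equilibria when each investor trades her own asset and the assets share one Brownian motion. In their model, further Brownian common noises would produce no new constant equilibria, because only the direction in which the average wealth moves is relevant (see Section \ref{sec:disc}).

Jumps have been added in several ways. Bo et al.\ \cite{BWY} used Hawkes processes, and Jiang et al.\ \cite{JLWZ} combined idiosyncratic jumps with consumption. Lu et al.\ \cite{LHYZ} solved finite-player games with one common and one private Poisson process per asset. Becherer and Hesse \cite{BH} proved existence and uniqueness with common noise given by random measures. Bank and Sedrakjan \cite{BS} studied power investors with jump signals, and obtained a mean field equilibrium (MFE) when there are finitely many types or finitely many common marks. Our starting point is Li et al.\ \cite{LLY}, where jumps are idiosyncratic in population 1 and driven by a single Poisson common noise in population 2. Their numerical examples indicate that, for the same asset, investors hold more when its jumps are common.

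These works fix the dependence between jumps and solve for the equilibrium. Here we regard the two populations of \cite{LLY} as two couplings of the same assets, and we let the coupling range over all common Poisson shock models (see Lindskog and McNeil \cite{LM}). Which portfolios are then equilibria, and is one Poisson common noise enough to produce them? We know of no earlier treatment of this question.

We study constant equilibria for downward jumps of equal intensity and a single benchmark, under Assumptions \ref{ass:1} and \ref{ass:2} below. Let $d_n$ be the worst-case uniform error made when an equilibrium is approximated by one with $n$ Poisson common noises. With risk aversion $\delta$ and competition weight $\lambda$, our main result (Theorem \ref{thm:main}) is the dichotomy
\[
d_1=0\ \text{ if $\delta\lambda$ is constant},\qquad c\,n^{-2}\leq d_n\leq C\,n^{-2}\ \text{ for all $n$ otherwise}.
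\]
In the first case we describe the equilibria explicitly. In the second case there are equilibria, arbitrarily close to that of a two-population market, which reveal a continuum of crash patterns together with their frequencies. In both cases the two-population markets are the extreme points of the problem. We also prove the ordering observed in \cite{LLY}, and show that every other coupling lies between the two.

The equilibrium depends on the coupling through a single function of the type, and we study the convex set of these functions. The viewpoint is that of the robust predictions of Bergemann and Morris \cite{BM}, with couplings in place of information structures. Our description by linear inequalities is in the spirit of Border \cite{Bo}. The upper bound borrows the exchange argument that gives monotone supports in optimal transport \cite{GM}, and the parametrization of monotone sets of Minty \cite{Mi}. The lower bound uses a Lagrangian certificate, a device familiar from Dworczak and Martini \cite{DM}, which we obtain from an integral equation.

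Section \ref{sec:form} sets up the game and solves it for a given coupling. Section \ref{sec:ext} identifies the extreme points, and Section \ref{sec:num} proves the dichotomy. Section \ref{sec:N} treats $N$ players, and Section \ref{sec:disc} discusses the results and their limits.

\section{Problem Formulation}\label{sec:form}
An investor has a type $\zeta=(\xi,\delta,\lambda,\mu,\sigma,\sigma^0,\gamma,U)$ with law $\bP$ on a Borel set $I\subset\R^8$. The label $U$, which may be thought of as a sector, enters neither her preferences nor the law of her asset. The symbols $\bE$ and $\|\cdot\|_q$ refer to $\bP$, functions of the type are identified when they agree a.s., and $\E$ is the expectation over the noise. If she holds the amount $\alpha_t$, her wealth satisfies $X_0=\xi$ and
\[
\mathrm{d} X_t=\alpha_t\ud S_t,\qquad \mathrm{d} S_t=\mu\ud t+\sigma\ud W_t+\sigma^0\ud W^0_t-\gamma(\mathrm{d}\cN_t-\nu\ud t).
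\]
The Brownian motion $W$ is idiosyncratic and $W^0$ is common. They are independent of each other and of the crashes. The crash process $\cN$ is Poisson with rate $\nu>0$, the same for all types. Our $\gamma$ is the negative of the jump coefficient in \cite{LLY}. Put
\[
\kappa=\delta\lambda,\qquad \Sigma=\sigma^2+(\sigma^0)^2,\qquad h(s)=1-e^{-\kappa s},\qquad \eta(s)=\frac{h'(s)}{h(s)}=\frac{\kappa}{e^{\kappa s}-1}.
\]
Both $h$ and $\eta$ depend on the type through $\kappa$.

\begin{assumption}\label{ass:1}
There are $K\geq1$ and $L<1$ such that, on $I$, we have $|\xi|\leq K$, $\sigma,\sigma^0\geq0$, $\delta,\lambda,\mu,\gamma,\Sigma\in[1/K,K]$ and
\[
\lambda\max\big\{\sigma^0\,\bE[\sigma^0]/\Sigma,\ \bE[\gamma]/\gamma\big\}\leq L .
\]
\end{assumption}
\begin{assumption}\label{ass:2}
$U$ is uniform on $[0,1]$ and independent of the other coordinates.
\end{assumption}
Assumption \ref{ass:1} is in force throughout. For identical assets its last condition holds whenever $\sup\lambda<1$. Assumption \ref{ass:2} is used only where stated. Outside Subsection \ref{sub:rigid}, the constants $c,C>0$ depend only on $K,L,\nu$.

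\begin{definition}
A \emph{structure} $\D=(E,Q,p)$ consists of a $\sigma$-finite measure $Q$ on a standard Borel space $E$ of marks, and a measurable map $(z,\zeta)\mapsto p_z(\zeta)\in[0,1]$ with $\int p_z(\zeta)Q(\mathrm{d}z)\leq1$ for all $\zeta$. It is an \emph{$n$-noise structure} if $E$ has at most $n$ points.
\end{definition}
The common jump noise is a Poisson random measure $\cN^0$ with intensity $\nu\ud t\,Q(\mathrm{d}z)$. At an atom with mark $z$, each asset of type $\zeta$ crashes with probability $p_z(\zeta)$, independently of the others. The asset also has idiosyncratic crashes at rate $\nu(1-\int p_z(\zeta)Q(\mathrm{d}z))$. Thus $\cN$ has rate $\nu$ under every structure.

For $A\subset I$, let $\D_A$ have one mark, of mass one, with $p=\one_A$. This is the market of \cite{LLY} with population 2 equal to $A$ and population 1 equal to $I\setminus A$, in the case of equal intensities and benchmark weights proportional to the population sizes.

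A \emph{profile} is a bounded measurable map $\pi:I\to\R$. If every investor holds the constant amount $\pi(\zeta)$, the mean wealth given the common noise is
\[
\bar X_t=\bE[\xi]+\bE[\mu\pi]\,t+\bE[\sigma^0\pi]\,W_t^0-\int_0^t\!\!\int_E\bE[\gamma\pi p_z]\,\tilde\cN^0(\mathrm{d}t',\mathrm{d}z),
\]
where $\tilde\cN^0$ is the compensated measure. A strategy $\alpha$ is admissible if it is predictable for the filtration of $(W,W^0,\cN,\cN^0)$ and $\E\int_0^T\alpha_t^2\ud t<\infty$.

\begin{problem}\label{prob}
Maximize $\E\big[-\frac1\delta e^{-\delta(X_T-\lambda\bar X_T)}\big]$ over admissible $\alpha$.
\end{problem}
\begin{definition}
A profile $\pi$ is a (constant) MFE for $\D$ if $\alpha\equiv\pi(\zeta)$ solves Problem \ref{prob} for almost every type.
\end{definition}

\subsection{Solution of the MFG for a given structure}
For a bounded exposure $\ell:I\to\R$ and a crash pattern $p:I\to[0,1]$, define
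\[
s(p)=\bE[\ell p],\qquad \Psi(p)=p\,h(s(p)),\qquad m[\D,\ell]=\int_E\Psi(p_z)\,Q(\mathrm{d}z).
\]
We call $s(p)$ the \emph{size} of the crash and $m[\D,\ell]$ the \emph{relief}. For $\ell=\gamma\pi$, the relief is the fraction by which the marginal cost of an investor's crash falls because her peers lose at the same moment. The relief \emph{implied} by a profile is
\[
m_\pi=1-e^{-\delta\gamma\pi}\Big(1+\frac{\mu+\kappa\sigma^0\bE[\sigma^0\pi]-\delta\Sigma\pi}{\gamma\nu}\Big),
\]
which does not involve $\D$.

\begin{proposition}\label{prop:foc}
A profile $\pi$ is an MFE for $\D$ if and only if $m[\D,\gamma\pi]=m_\pi$.
\end{proposition}
\begin{proof}
Fix a type and let $Z=X-\lambda\bar X$ under $\alpha\equiv\pi$. The pair $(Z,S)$ is a L\'evy process with bounded jumps, so $D_t=e^{-\delta Z_t}/\E[e^{-\delta Z_t}]$ is a square-integrable martingale. By Girsanov's theorem, under the measure with density $D_T$ the process $\cN$ has rate $\nu e^{\delta\gamma\pi}(1-m)$, where $m=m[\D,\gamma\pi]$, and $S$ has drift
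\begin{equation}\label{eq:g}
g=\mu-\delta\Sigma\pi+\kappa\sigma^0\bE[\sigma^0\pi]-\gamma\nu\big[e^{\delta\gamma\pi}(1-m)-1\big].
\end{equation}
Hence $\E[D_T\int_0^T(\alpha_t-\pi)\ud S_t]=g\,\E\int_0^TD_t(\alpha_t-\pi)\ud t$ for bounded $\alpha$, and for admissible $\alpha$ by approximation in $L^2$. If $g=0$, concavity of the utility shows that $\pi$ is optimal. If $g\neq0$, a nearby constant strategy is better. Finally, $g=0$ is the equation $m=m_\pi$.
\end{proof}

\begin{proposition}\label{prop:basic}
Every structure $\D$ has exactly one MFE $\pi^\D$. It satisfies
\[
c\leq\pi^{\D_\emptyset}\leq\pi^\D\leq\pi^{\D_I}\leq C .
\]
Moreover, with $\ell=\gamma\pi^\D$, every structure $\D'$ satisfies
\begin{equation}\label{eq:stab}
c\,\|m[\D',\ell]-m[\D,\ell]\|_\infty\leq\|\pi^{\D'}-\pi^\D\|_\infty\leq C\,\|m[\D',\ell]-m[\D,\ell]\|_\infty .
\end{equation}
\end{proposition}
\begin{proof}
Let $b(u,r)$ be the unique root of $\delta\Sigma b+\gamma\nu(e^{\delta\gamma b-r}-1)=\mu+u$. Implicit differentiation gives
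\begin{equation}\label{eq:db}
\mathrm{d}b=\theta\,\frac{\mathrm{d}u}{\delta\Sigma}+(1-\theta)\frac{\mathrm{d}r}{\delta\gamma},\qquad \theta=\frac{\Sigma}{\Sigma+\gamma^2\nu e^{\delta\gamma b-r}}\in(0,1).
\end{equation}
By \eqref{eq:g}, the MFEs are the fixed points of $\B_\D(\pi)=b(u,r)$, where $u=\kappa\sigma^0\bE[\sigma^0\pi]$ and $e^{-r}=1-m[\D,\gamma\pi]$. Let $\Pi_\zeta$ be the probability measure obtained from $p_z(\zeta)Q(\mathrm{d}z)$ by putting the missing mass on an extra mark with $p=0$. Then $e^{-r}=\int e^{-\kappa s(p_z)}\Pi_\zeta(\mathrm{d}z)$. So $r$ is nondecreasing in $\pi$, with Lipschitz constant $\kappa\bE[\gamma]$ for the uniform norm. By \eqref{eq:db} and Assumption \ref{ass:1}, $\B_\D$ is an order-preserving $L$-contraction.

We have $\B_\D(0)=b(0,0)\in[c,C]$. For $\pi\geq0$ we have $0\leq r\leq\kappa\bE[\gamma\pi]$, and the two bounds are attained by $\D_\emptyset$ and $\D_I$. Iterating the three maps from $0$ gives the ordering and the bounds.

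By contraction, $\|\B_{\D'}(\pi^\D)-\pi^\D\|_\infty$ lies between $1-L$ and $1+L$ times $\|\pi^{\D'}-\pi^\D\|_\infty$. Also $\B_{\D'}(\pi^\D)-\pi^\D=b(u,r')-b(u,r)$ with $u,r,r'\in[0,C]$. On this range both $\partial b/\partial r$ and $\partial m/\partial r=e^{-r}$ lie in $[c,C]$, which gives \eqref{eq:stab}.
\end{proof}

\section{Two-Population Markets as Extreme Points}\label{sec:ext}
In this section we fix a bounded exposure $\ell>0$ and describe the set $\M$ of all reliefs $m[\D,\ell]$. The total mass of $Q$ may be large or infinite, since different marks can hit different investors. The next lemma reduces it to one.

\begin{lemma}\label{lem:merge}
Let $\D$ have relief $m$, and let $G\subset I$ be measurable. There is a structure $\D^*$ with $Q^*(E^*)=1$ whose relief satisfies
\[
m^*\geq m\ \text{ on }G,\qquad m^*\leq m\ \text{ on }I\setminus G .
\]
If $\D$ has $n$ marks, then $\D^*$ has at most $n+1$. If $\bP(G)>0$ and $m^*=m$, then $Q(\{z:s(p_z)>0\})\leq1$.
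\end{lemma}
\begin{proof}
Write $s=s(p_z)$. Delete the marks with $s=0$, and add one mark of mass one with $p=0$. This does not change $m$. Since $\int s\ud Q\leq\bE[\ell]$, the number $a=\inf\{a'\geq0:Q(s>a')\leq1\}$ satisfies $Q(s>a)\leq1\leq Q(s\geq a)<\infty$. Choose $\chi:E\to[0,1]$ with $\chi=1$ on $\{s>a\}$, $\chi=0$ on $\{s<a\}$ and $\int\chi\ud Q=1$. Set $Q^*=\chi Q$.

Let $s_G=\bE[\ell\one_G]$ and $s^o=\bE[\ell p_z\one_{I\setminus G}]$, so that $s\leq s_G+s^o$. With $0/0=0$, define
\[
\theta=(s-s_G)^+/s^o\in[0,1],\qquad p^*_z=\one_G+\theta\,p_z\one_{I\setminus G}.
\]
The size of $p^*_z$ is $s^*=\max(s,s_G)$, which equals $s$ when $\theta>0$. Off $G$ we therefore have $m^*=\int\chi\theta p_zh(s)\ud Q\leq m$. On $G$,
\[
m^*-m=\int\chi\,(h(s^*)-h(s))\ud Q+\int(\chi-p_z)(h(s)-h(a))\ud Q+h(a)\int(\chi-p_z)\ud Q,
\]
and all three terms are nonnegative.

Suppose that $\bP(G)>0$ and $m^*=m$. Equality on $G$ gives $s^*=s$, $Q^*$-a.e. Equality off $G$ gives $\chi\theta s^o=s^o$, $Q$-a.e. Therefore
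\[
\int\chi s\ud Q=\int\chi\,(s_G+\theta s^o)\ud Q=s_G+\int s^o\ud Q\geq\int s\ud Q,
\]
where the last step uses $\int p_z\ud Q\leq1$ on $G$. Hence $\chi=1$ a.e.\ on $\{s>0\}$.
\end{proof}

Give $\K=\{p\in L^2(\bP):0\leq p\leq1\}$ the weak topology. It is compact and metrizable, and $\Psi:\K\to\K$ is continuous. Its elements have versions that are jointly measurable in $(p,\zeta)$: take the upper limit of the conditional expectations along a generating sequence of finite partitions. Thus every probability measure on $\K$ is a structure.

We use three facts from Phelps \cite{Ph} about the closed convex hull of a compact set $Y\subset\K$. It is the set of barycenters of probability measures on $Y$. Its extreme points lie in $Y$ (Milman). Each of its points is the barycenter of a probability measure on the Borel set of its extreme points (Choquet).

\begin{lemma}\label{lem:hull}
$\M$ is the closed convex hull of $\Psi(\K)$, that is, the set of all $\int\Psi\ud Q$ with $Q$ a probability measure on $\K$. Under Assumption \ref{ass:2}, its extreme points are exactly the reliefs $\Psi(\one_A)$ of the markets $\D_A$.
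\end{lemma}
\begin{proof}
The hull is contained in $\M$ by the remarks above. Conversely, let $m\in\M$ and $w\in L^2(\bP)$. Lemma \ref{lem:merge} with $G=\{w>0\}$ gives $\bE[wm]\leq\bE[wm^*]\leq\max_{p\in\K}\bE[w\Psi(p)]$. By the Hahn--Banach theorem, $m$ lies in the hull.

Under Assumption \ref{ass:2}, $\bP$ has no atoms. If $p\in\K$ is not an indicator, there is then $f\neq0$ with $p\pm f\in\K$ and $\bE[\ell f]=0$. So $\Psi(p)$ is the midpoint of the distinct points $\Psi(p\pm f)$. By Milman's theorem, every extreme point has the form $\Psi(\one_A)$.

Conversely, all reliefs are nonnegative. If $\int\Psi\ud Q$ vanishes off $A$, then $p\leq\one_A$ for $Q$-a.e.\ $p$, and so $\int\Psi\ud Q\leq\Psi(\one_A)$. It follows that $\Psi(\one_A)$ is extreme.
\end{proof}

\begin{theorem}\label{thm:rep}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following are equivalent for a profile $\pi>0$.
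\begin{enumerate}[label=(\roman*)]
\item $\pi$ is the MFE of some structure.
\item $\bE[w\,m_\pi]\leq\sup_{A\subset I}\bE\big[w\one_A\,h(\bE[\gamma\pi\one_A])\big]$ for every $w\in L^2(\bP)$.
\item $\pi$ is the MFE of a structure with $Q(E)=1$ and $p$ taking values in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\ell=\gamma\pi$. By Proposition \ref{prop:foc}, (i) says that $m_\pi\in\M$. By Lemma \ref{lem:hull}, the right side of (ii) is the support function of $\M$, so (ii) says the same. If $m_\pi\in\M$, let $Q$ be a Choquet measure for $m_\pi$ on the extreme points $z$ of $\M$, and let $p_z=\one_{\{z>0\}}$. Then $\Psi(p_z)=z$, which gives (iii). Clearly (iii) implies (i).
\end{proof}

In (iii) there is one common clock of rate $\nu$, as in \cite{LLY}, and population 2 is drawn afresh each time it rings.

\section{The Number of Poisson Common Noises}\label{sec:num}
Theorem \ref{thm:rep} may use infinitely many crash patterns. To see whether they are needed, we study
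\[
d_n=\sup_{\D}\ \inf\big\{\|\pi^\D-\pi^{\D'}\|_\infty:\ \D'\text{ is an $n$-noise structure}\big\}.
\]

\subsection{One noise when $\delta\lambda$ is constant}
\begin{theorem}\label{thm:one}
Let Assumption \ref{ass:1} hold and let $\kappa$ be constant. A profile $\pi>0$ is the MFE of some structure if and only if $m_\pi\geq0$, $M:=\|m_\pi\|_\infty<1$ and
\begin{equation}\label{eq:one}
M\log\frac1{1-M}\leq\kappa\,\bE[\gamma\pi\,m_\pi].
\end{equation}
In that case $\pi$ is the MFE of exactly one structure with a single mark of mass one.
\end{theorem}
\begin{proof}
Write $\ell=\gamma\pi$, $m=m_\pi$ and $\Phi(x)=-\kappa^{-1}x\log(1-x)$. This function is convex and strictly increasing on $[0,1)$, and $\Phi(h(s))=s\,h(s)$.

Suppose that $m=m[\D,\ell]$, and write $s=s(p_z)$. Then $0\leq m\leq h(\bE[\ell])<1$. Jensen's inequality for the measure $\Pi_\zeta$ in the proof of Proposition \ref{prop:basic} gives
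\[
\Phi(m(\zeta))\leq\int p_z(\zeta)\,s\,h(s)\ud Q\leq\int s\,h(s)\ud Q=\bE[\ell m].
\]
The last equality holds because $h$ does not depend on the type. This proves \eqref{eq:one}.

Conversely, assume the three conditions and let $s\geq0$ solve $s\,h(s)=\bE[\ell m]$. If $s=0$, take $p=0$. Otherwise take $p=m/h(s)$. Since \eqref{eq:one} reads $\Phi(M)\leq\Phi(h(s))$, we have $p\in\K$. Also $s(p)=s$, so $\Psi(p)=m$. Finally, $\Psi(p')=m$ forces $s(p')h(s(p'))=\bE[\ell m]$, and hence $p'=p$.
\end{proof}

\subsection{Approximation with $n$ noises}
When $\kappa$ varies, two crash patterns cannot always be merged into one. Grouping patterns by size alone gives the bound $C/n$. We gain a further factor $1/n$ by first choosing a good representation of the relief.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:1}, for every structure $\D$ and every $n\geq1$ there is an $n$-noise structure $\D'$ with $\|\pi^\D-\pi^{\D'}\|_\infty\leq Cn^{-2}$.
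\end{theorem}
\begin{proof}
Let $\ell=\gamma\pi^\D$ and $m=m[\D,\ell]$. On $\K_+=\K\setminus\{0\}$ define the continuous function $y(p)=\bE[\ell p\,\eta(s(p))]$. Since $s\eta(s)\leq1$, it takes values in $[0,1]$.

\emph{Step 1: merging a group of patterns.} Let $R$ be a probability measure on $\K_+$. Put $\bar s=\int s\ud R$, $m_R=\int\Psi\ud R$ and $p_R=m_R/h(\bar s)$. Concavity of $h$ gives $p_R\in\K$. Convexity of $1/h$ gives $h(s)/h(\bar s)\geq1+\eta(s)(s-\bar s)$. Multiplying by $\ell p$ and integrating over types and patterns, we obtain
\begin{equation}\label{eq:cov}
s(p_R)\geq\bar s+\Cov_R(s,y).
\end{equation}
Suppose that $s(p_R)\geq\bar s$. The continuous decreasing function $x\mapsto\bE[\ell m_R/h(x)]$ then has a fixed point $\hat s\geq\bar s$, and $\hat s>\bar s$ if $s(p_R)>\bar s$. The pattern $\hat p_R=m_R/h(\hat s)$ lies in $\K$, has size $\hat s$, and satisfies $\Psi(\hat p_R)=m_R$.

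If instead $s(p_R)<\bar s$, put $\hat p_R=p_R$. Then $|\Psi(\hat p_R)-m_R|\leq\kappa(\bar s-s(p_R))$. In both cases,
\begin{equation}\label{eq:err}
\|\Psi(\hat p_R)-m_R\|_\infty\leq\|\kappa\|_\infty\,|\Cov_R(s,y)| .
\end{equation}

\emph{Step 2: a monotone representation.} By Lemma \ref{lem:hull}, the probability measures $Q$ on $\K$ with $\int\Psi\ud Q=m$ form a nonempty compact set. Choose one that maximizes $\int s\ud Q$. We claim that
\begin{equation}\label{eq:anti}
(s(p)-s(p'))(y(p)-y(p'))\leq0\qquad\text{for all }p,p'\in\K_+\cap\operatorname{supp}Q .
\end{equation}
If not, let $R$ be the average of the conditional laws of $Q$ on small neighbourhoods of $p$ and $p'$. By continuity, $\Cov_R(s,y)>0$. By \eqref{eq:cov}, the pattern $\hat p_R$ has relief $m_R$ and size larger than $\bar s$. For small $\theta>0$ we have $\theta R\leq Q$. Replacing $\theta R$ by the mass $\theta$ at $\hat p_R$ preserves $m$ and increases $\int s\ud Q$, a contradiction.

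\emph{Step 3: partition.} Let $\omega=s/\bE[\ell]-y\in[-1,1]$. By \eqref{eq:anti}, increments between points of $\K_+\cap\operatorname{supp}Q$ satisfy $|\Delta\omega|=|\Delta s|/\bE[\ell]+|\Delta y|$. Divide this set into $n$ cells by cutting the range of $\omega$ into intervals of length $2/n$. For each cell of mass $q_j>0$, let $R_j$ be the conditional law of $Q$ on it.

On each cell, $s$ oscillates by at most $2\bE[\ell]/n$ and $y$ by at most $2/n$. A standard deviation is at most half the oscillation, so $|\Cov_{R_j}(s,y)|\leq\bE[\ell]/n^2$. Let $\D'$ have the patterns $\hat p_{R_j}$ with masses $q_j$. Then \eqref{eq:err} gives
\[
\|m[\D',\ell]-m\|_\infty\leq\|\kappa\|_\infty\,\bE[\ell]\,n^{-2},
\]
and \eqref{eq:stab} finishes the proof.
\end{proof}

\subsection{Infinitely many noises when $\delta\lambda$ is not constant}\label{sub:rigid}
In this subsection Assumption \ref{ass:2} holds and $\kappa$ is not a.s.\ constant. Constants may also depend on $\bP$, and on $\epsilon$ once it has been fixed.

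Choose $\kappa_-<\kappa_*<\kappa_+$ such that $A=\{\kappa\leq\kappa_-\}$ and $B=\{\kappa\geq\kappa_+\}$ have positive probability. Let $h_*,\eta_*$ be the functions $h,\eta$ with $\kappa=\kappa_*$. We start from the two-population market $\D_A$. Its exposure $\ell^0=\gamma\pi^{\D_A}$ does not depend on $U$. Define $s_A=\bE[\ell^0\one_A]$, $s_B=\bE[\ell^0\one_B]$ and
\[
\eta_A=\frac{\bE[\ell^0\one_A\eta(s_A)]}{s_A},\qquad
\eta_B=\frac{\bE[\ell^0\one_B\eta(s_A)]}{s_B},\qquad
k=-\frac{\bE[\ell^0\one_Ah''(s_A)]}{\bE[\ell^0\one_Ah'(s_A)]}>0 .
\]
Define $\vartheta$ by
\begin{equation}\label{eq:vartheta}
\vartheta s_B\,\big(k+\eta_*(s_A)+\eta_B\big)=s_A\big(k+\eta_*(s_A)+\eta_A\big).
\end{equation}
Since $\eta(s)$ is strictly decreasing in $\kappa$, we have $\eta_A>\eta_B$. Hence $\varrho:=\vartheta s_B-s_A>0$.

Time plays no further role here, and $t$ will denote a mark. For small $\epsilon>0$ put
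\[
A_t=(A\cap\{U>t\})\cup(B\cap\{U\leq\vartheta t\}),\qquad 0\leq t\leq\epsilon .
\]
A crash with mark $t$ spares a few members of population 2 and hits a few members of population 1. Let $\mathcal Q_\epsilon$ be the set of probability measures on $[0,\epsilon]$ with $Q(\{0\})\geq1-\epsilon$. For $Q\in\mathcal Q_\epsilon$, let $\D(Q)$ be the structure with $p_t=\one_{A_t}$.

The key step is to find a linear functional of the relief that is maximized by all the patterns $\one_{A_t}$ and by no others.

\begin{lemma}\label{lem:cert}
The following holds for all sufficiently small $\epsilon$ and all $Q\in\mathcal Q_\epsilon$. Let $\ell=\gamma\pi^{\D(Q)}$ and $G=A\cap\{U>\epsilon\}$. There are a number $\Gamma^*>0$ and a function $v$, with $c\leq|v|\leq C$ and $\{v>0\}=G$, such that $\Gamma(p)=\bE[\ell v\Psi(p)]$ satisfies
\[
\Gamma(\one_{A_t})=\Gamma^*\quad(0\leq t\leq\epsilon),\qquad
\Gamma(p)\leq\Gamma^*-c\min_{0\leq t\leq\epsilon}\|p-\one_{A_t}\|_1^2\quad(p\in\K).
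\]
\end{lemma}
\begin{proof}
All terms $O(\epsilon)$ are uniform in $Q$, $t$ and the type. We have $|m[\D(Q),\ell^0]-m[\D_A,\ell^0]|\leq\epsilon$, so \eqref{eq:stab} gives
\begin{equation}\label{eq:close}
\ell=\ell^0+O(\epsilon).
\end{equation}
Write $\bE^u$ for the expectation with the label frozen at $U=u$. The size $s_t=\bE[\ell\one_{A_t}]$ equals $s_A+O(\epsilon)$. It is Lipschitz in $t$, and for a.e.\ $t$,
\[
\dot s_t=\vartheta\,\bE^{\vartheta t}[\ell\one_B]-\bE^t[\ell\one_A]=\varrho+O(\epsilon)>0 .
\]
Let $F=(A\cap\{U\leq\epsilon\})\cup(B\cap\{U\leq\vartheta\epsilon\})$. As $t$ grows, a type in $F\cap A$ leaves $A_t$ at $\tau=U$, and a type in $F\cap B$ enters $A_t$ at $\tau=U/\vartheta$.

\emph{Step 1: the weights.} Consider the linear equation
\[
\beta_t=\bE[\ell\one_Gh'(s_t)]-\bE\Big[\ell\one_{A_t\cap F}\,\frac{h'(s_t)}{h(s_\tau)}\,\beta_\tau\Big]
\]
for $\beta\in C[0,\epsilon]$. Its integral operator has norm $O(\epsilon)$, because $\bP(F)=O(\epsilon)$. So it has a unique solution, and $\beta_t=\bE[\ell^0\one_Ah'(s_A)]+O(\epsilon)$. Set $v=1$ on $G$ and $v=-\beta_\tau/h(s_\tau)$ on $F$. The equation becomes
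\begin{equation}\label{eq:beta}
\beta_t=\bE[\ell v\one_{A_t}h'(s_t)].
\end{equation}

Let $f$ be $h$ or $h'$. For each type, $t\mapsto\one_{A_t}f(s_t)$ is Lipschitz apart from a possible jump at $\tau$. By Fubini's theorem, $\bE[\ell v\one_{A_t}f(s_t)]$ is Lipschitz in $t$, with a.e.\ derivative
\begin{equation}\label{eq:der}
\dot s_t\,\bE[\ell v\one_{A_t}f'(s_t)]+\beta_t\Big(\bE^t\Big[\ell\one_A\frac{f(s_t)}{h(s_t)}\Big]-\vartheta\,\bE^{\vartheta t}\Big[\ell\one_B\frac{f(s_t)}{h(s_t)}\Big]\Big).
\end{equation}
For $f=h$, this equals $\dot s_t\beta_t-\beta_t\dot s_t=0$. Hence $\Gamma(\one_{A_t})$ is a constant $\Gamma^*$, and $\Gamma^*=\bE[\ell^0\one_Ah(s_A)]+O(\epsilon)>0$. For $f=h'$, equations \eqref{eq:beta}, \eqref{eq:der} and \eqref{eq:vartheta} give
\[
\dot\beta_t/\beta_t=-k\varrho+s_A\eta_A-\vartheta s_B\eta_B+O(\epsilon)=\varrho\,\eta_*(s_A)+O(\epsilon).
\]
So for small $\epsilon$ the function $\beta$ is increasing, and
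\begin{equation}\label{eq:mono}
\frac{\mathrm{d}}{\mathrm{d}t}\log\frac{\beta_t}{h(s_t)}=\varrho\,\big(\eta_*(s_A)-\eta(s_A)\big)+O(\epsilon)\quad
\begin{cases}\leq-c&\text{on }A,\\ \geq c&\text{on }B.\end{cases}
\end{equation}
On $[0,\bE[\ell]]$, the second derivative of $s\mapsto\bE[\ell v\one_{A_t}h(s)]$ is at most $-c\bP(G)+C\bP(F)$. For small $\epsilon$ this function is therefore concave, and \eqref{eq:beta} gives
\begin{equation}\label{eq:tangent}
\bE[\ell v\one_{A_t}h(s)]\leq\Gamma^*+\beta_t(s-s_t),\qquad 0\leq s\leq\bE[\ell].
\end{equation}
We now fix $\epsilon$.

\emph{Step 2: the multiplier.} Define a continuous increasing function $\Lambda$ on $[0,\infty)$ by $\Lambda(s_t)=\beta_t$ and
\[
\Lambda(s)=\beta_0\frac{h_*(s)}{h_*(s_0)}\quad(s<s_0),\qquad \Lambda(s)=\beta_\epsilon\frac{h_*(s)}{h_*(s_\epsilon)}\quad(s>s_\epsilon).
\]
On $(0,\infty)$, the ratio $\Lambda/h$ is decreasing for types in $A$ and increasing for types in $B$. This follows from \eqref{eq:mono} on $[s_0,s_\epsilon]$, and from $(\log(h_*/h))'=\eta_*-\eta$ elsewhere. The ratio is also bounded, uniformly in the type, by some $C_0$. We complete the definition of $v$ by setting $v=-1-C_0$ off $G\cup F$.

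\emph{Step 3: the inequality.} Let $p\in\K$ and $s=s(p)$. The case $p=0$ follows from $\Gamma^*>0$, so assume $s>0$. Let $s_t$ be the point of $[s_0,s_\epsilon]$ nearest to $s$, and put $\phi=v\,h(s)+\Lambda(s)$. Then $\phi/h(s)$ is at least $1$ on $G$ and at most $-1$ off $G\cup F$. On $F$,
\[
\frac{\phi}{h(s)}=\frac{\Lambda(s)}{h(s)}-\frac{\Lambda(s_\tau)}{h(s_\tau)} .
\]
By Step 2, $\phi$ is a.s.\ positive on $A_t$ and negative off $A_t$. By \eqref{eq:mono}, $|\phi|\geq c\,h(s)|\tau-t|$ on $F$. The sign pattern gives
\[
\Gamma(p)=\bE[\ell\phi p]-\Lambda(s)s=\bE[\ell v\one_{A_t}h(s)]-\Lambda(s)(s-s_t)-\bE\big[\ell|\phi|\,|p-\one_{A_t}|\big].
\]
Together with \eqref{eq:tangent}, this yields
\[
\Gamma^*-\Gamma(p)\geq(\Lambda(s)-\Lambda(s_t))(s-s_t)+\bE\big[\ell|\phi|\,|p-\one_{A_t}|\big].
\]
Both terms are nonnegative. If $s\leq s_0/2$, the first is at least $c$, which suffices. If $s>s_0/2$, then $h(s)\geq c$, and so $\bP(|\phi|\leq x)\leq C_1x$ for all $x>0$. The second term is then at least $c\,x(\|p-\one_{A_t}\|_1-C_1x)$. Taking $x=\|p-\one_{A_t}\|_1/(2C_1)$ proves the lemma.
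\end{proof}

\begin{theorem}\label{thm:rigid}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $\kappa$ not be a.s.\ constant, and let $\epsilon$ be sufficiently small. For each $Q\in\mathcal Q_\epsilon$, the MFE of $\D(Q)$ determines the structure in the following sense. Let $\D'=(E',Q',p')$ have the same MFE, and delete its marks with $p'_z=0$. Then there is a measurable map $t:E'\to[0,\epsilon]$ that carries $Q'$ to $Q$ and satisfies $p'_z=\one_{A_{t(z)}}$ for $Q'$-a.e.\ $z$.
\end{theorem}
\begin{proof}
Take $\ell,G,v$ from Lemma \ref{lem:cert}. By Proposition \ref{prop:foc}, $\D'$ and $\D(Q)$ have the same relief $m$, and $\bE[\ell vm]=\Gamma^*$. Apply Lemma \ref{lem:merge} to $\D'$ and $G$. Then $v(m^*-m)\geq0$, while $\bE[\ell vm^*]=\int\Gamma(p_z^*)\ud Q^*\leq\Gamma^*$. Hence $m^*=m$, and the last part of Lemma \ref{lem:merge} gives $Q'(E')\leq1$. Now
\[
\Gamma^*=\int\Gamma(p'_z)\ud Q'\leq\Gamma^*Q'(E')\leq\Gamma^* .
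\]
So $Q'(E')=1$ and $p'_z=\one_{A_{t(z)}}$ for a.e.\ $z$. The map $t$ is measurable, because $s_{t(z)}=s(p'_z)$ and $s_t$ is strictly increasing.

Let $R$ be the image of $Q'$ under $t$. Computing the relief of a type in $A$ with label $u\in(0,\epsilon)$ in both structures gives
\[
\int_{[0,u)}h(s_t)\,R(\mathrm{d}t)=\int_{[0,u)}h(s_t)\,Q(\mathrm{d}t).
\]
By Fubini's theorem, this holds for some fixed $\kappa$ and a.e.\ $u$. Thus $R=Q$ on $[0,\epsilon)$, and both measures have total mass one.
\end{proof}

If $Q$ is supported on exactly $n$ points, its MFE therefore needs exactly $n$ Poisson common noises. If $Q$ has a continuous part, countably many do not suffice. By \eqref{eq:close}, all these equilibria lie within $O(\epsilon)$ of that of $\D_A$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. If $\delta\lambda$ is a.s.\ constant, every MFE is the MFE of a one-noise structure, so $d_1=0$. Otherwise there are $c,C>0$ such that
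\[
c\,n^{-2}\leq d_n\leq C\,n^{-2}\qquad\text{for all }n\geq1,
\]
and a single structure gives the lower bound for all $n$.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:one} and \ref{thm:upper}, only the lower bound remains. Let $Q$ be Lebesgue measure on $[0,\epsilon]$ plus the mass $1-\epsilon$ at $0$. Take $\ell,G,v$ from Lemma \ref{lem:cert} and put $m=m[\D(Q),\ell]$. Let $\D'$ be an $n$-noise structure, and put $m'=m[\D',\ell]$ and $\Delta=\|\pi^{\D'}-\pi^{\D(Q)}\|_\infty$. Proposition \ref{prop:basic} gives $\Delta\leq C$ and $\|m'-m\|_\infty\leq C\Delta$.

Lemma \ref{lem:merge}, applied to $\D'$ and $G$, gives $m^*=\sum_{j=1}^{n+1}q_j\Psi(p_j)$ with $\sum_jq_j=1$ and $v(m^*-m')\geq0$. By Lemma \ref{lem:cert}, there are marks $t_j$ with
\[
\Gamma^*-C\Delta\leq\bE[\ell vm']\leq\bE[\ell vm^*]\leq\Gamma^*-c\sum_jq_j\|p_j-\one_{A_{t_j}}\|_1^2 .
\]
Since $\ell|v|\geq c$, it follows that $\|m^*-m'\|_1\leq C\Delta$. By the Cauchy--Schwarz inequality, $\sum_jq_j\|p_j-\one_{A_{t_j}}\|_1\leq C\sqrt\Delta$. As $\Psi$ is Lipschitz for $\|\cdot\|_1$, the function $\tilde m=\sum_jq_j\Psi(\one_{A_{t_j}})$ satisfies
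\[
\|\tilde m-m\|_1\leq C\sqrt\Delta .
\]

Now fix all coordinates of a type in $A$ except the label $u\in(0,\epsilon)$. As a function of $u$, the relief $m$ has derivative $h(s_u)\geq c$. The function $\tilde m$ is constant on each of at most $n+2$ intervals, whose lengths $l_i$ sum to $\epsilon$. Therefore
\[
\int_0^\epsilon|\tilde m-m|\ud u\geq\frac c4\sum_il_i^2\geq\frac{c\,\epsilon^2}{4(n+2)} .
\]
Integrating over the other coordinates gives $\|\tilde m-m\|_1\geq c/n$. Hence $\Delta\geq c\,n^{-2}$.
\end{proof}

\section{Relation between the MFG and the $N$-Player Game}\label{sec:N}
Consider $N$ players with types $\zeta_1,\dots,\zeta_N$ carrying distinct labels. Let $I$ be the set of these types and $\bP$ their empirical law. The players have independent idiosyncratic noises, and their crashes follow a structure $\D$ on $I$. This covers every $N$-dimensional L\'evy process whose coordinates are Poisson with rate $\nu$: take as marks the $2^N-1$ nonempty sets of players.

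Player $i$ solves Problem \ref{prob} with $\bar X=\frac1N\sum_jX^j$, in the filtration generated by all the noises. A constant Nash equilibrium is a vector of constant strategies, each optimal among all admissible strategies given the others.

\begin{theorem}\label{thm:N}
Let the empirical law satisfy Assumption \ref{ass:1}, and let $N\geq2K/(1-L)$. Every structure $\D$ has a unique constant Nash equilibrium $\pi^{N,\D}$, and
\[
\|\pi^{N,\D}-\pi^\D\|_\infty\leq C/N .
\]
For each $n$ there is an $n$-noise structure $\D'$ with
\[
\|\pi^{N,\D}-\pi^{N,\D'}\|_\infty\leq C\,(n^{-2}+N^{-1}).
\]
If $\delta_i\lambda_i$ does not depend on $i$, a one-noise structure achieves the bound $C/N$. The constant $C$ depends only on $K,L,\nu$.
\end{theorem}
\begin{proof}
A deviation $\alpha$ changes the relative wealth of player $i$ by $(1-\lambda_i/N)\int(\alpha-\pi_i)\ud S^i$, and the factor is positive. So the proof of Proposition \ref{prop:foc} applies. Let $Y_i=\frac1N\sum_j\gamma_j\pi_j\one_{\{j\text{ is hit}\}}$ be the average loss in a crash, conditioned on that crash hitting $i$. The drift \eqref{eq:g} becomes
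\[
\mu_i-\delta_i\Sigma_i\pi_i+\kappa_i\sigma_i^0\bE[\sigma^0\pi]+\frac{\kappa_i\sigma_i^2\pi_i}{N}-\gamma_i\nu\big[e^{\delta_i\gamma_i\pi_i}\,\E[e^{-\kappa_iY_i}]-1\big].
\]
The constant Nash equilibria are therefore the fixed points of
\[
\B^N(\pi)_i=b\Big(\kappa_i\sigma^0_i\bE[\sigma^0\pi]+\frac{\kappa_i\sigma_i^2\pi_i}{N},\ -\log\E[e^{-\kappa_iY_i}]\Big),
\]
with $b$ taken at the type $\zeta_i$. By \eqref{eq:db}, this map is a contraction with modulus $L+K/N\leq(1+L)/2$.

Take $\pi=\pi^\D$. The mark of a crash that hits $i$ has law $\Pi_{\zeta_i}$. Given the mark $z$, the other players are hit independently. So $Y_i\geq0$ has conditional mean within $C/N$ of $s(p_z)$ and conditional variance at most $C/N$. Taylor's formula gives
\[
\big|\E[e^{-\kappa_iY_i}]-(1-m[\D,\gamma\pi](\zeta_i))\big|\leq C/N .
\]
Both terms are at least $c$. Hence $\|\B^N(\pi^\D)-\pi^\D\|_\infty\leq C/N$, and the first bound follows by contraction. For the others, apply it to $\D$ and to the structure given by Theorem \ref{thm:upper} or Theorem \ref{thm:one}. Neither theorem uses Assumption \ref{ass:2}.
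\end{proof}

\section{Discussions on the MFE and Crash Dependence}\label{sec:disc}
\subsection{Comparison with Brownian common noise}
Suppose that $W^0$ and $\sigma^0$ are $d$-dimensional. In \eqref{eq:g}, the loadings enter only through $\Sigma$ and $\sigma^0\cdot x$, where $x=\bE[\sigma^0\pi]$. Project each $\sigma^0$ on the line through $x$, and move the remaining variance into $\sigma^2$. This preserves $x$, $\Sigma$ and $\sigma^0\cdot x$, so $\pi$ remains an MFE. One Brownian common noise thus suffices for any preferences.

The reason is that all investors measure Brownian dependence by a covariance. They measure a joint crash of size $s$ by $1-e^{-\kappa s}$, and these functions are not proportional for different $\kappa$. By Theorem \ref{thm:main}, two values of $\kappa$, however close, already rule out any finite number of Poisson common noises.

\subsection{What portfolios reveal}
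Let $\kappa$ be constant, and let $\pi$ be an MFE with $m=m_\pi\neq0$, $\ell=\gamma\pi$ and $M=\|m\|_\infty$. Inequality \eqref{eq:one} says that the interval $[h^{-1}(M),\,\bE[\ell m]/M]$ is nonempty. For each $s$ in it, the single pattern $p=s\,m/\bE[\ell m]$ with mass $\bE[\ell m]/(s\,h(s))$ is a structure with crash size $s$ and relief $m$. When \eqref{eq:one} is strict, the same portfolios are therefore consistent both with smaller, more frequent market crashes and with larger, rarer ones. In particular, the reduction to one noise preserves the portfolios but need not preserve the law of the average wealth. When $\kappa$ varies, the equilibria of Theorem \ref{thm:rigid} determine that law completely.

\subsection{Scope of the results}
In the numerical examples of \cite{LLY}, every parameter lies within $30\%$ of its mean, and the baseline has $\lambda\leq0.26$. Assumption \ref{ass:1} then holds with $L=0.26/0.7<0.38$. Proposition \ref{prop:basic} gives, investor by investor, the ordering that their plots show for the average position. If $\delta$ and $\lambda$ are drawn independently and a uniform label is added, this calibration falls in the second case of Theorem \ref{thm:main}.

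Our equilibria are constant in time, although they are optimal against all admissible deviations. The proofs use equal crash intensities, exposures of one sign and a single benchmark. We make no claim for unequal intensities, for exposures of both signs, or for the general matrix of competition weights allowed in \cite{LLY}.

\end{document}
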